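# Latency–Energy Limits of Over-the-Air Federated Learning With Online Scheduling and Device Dropouts

Claude

*Autonomous unpublished manuscript*

***Abstract*—In over-the-air federated learning (OTA-FL), one upload takes the same air time for any number $N$ of devices. Recent designs add an online controller that observes all current channels and allocates sensing, communication and computation resources. We bound what any such controller can achieve when devices drop out. The task is to learn the average of $N$ Gaussian device means in dimension $q$ over a Gaussian multiple-access channel. Each device is absent from each fading block independently with probability $p$. Protocols may use arbitrary codes, unlimited sensing and computation, all present and past channel gains, and perfect feedback between blocks. For fixed $\gamma>0$, reaching normalized error $N^{-\gamma}$ at average power $P$ in $T$ blocks of $L$ channel uses requires**

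$$TL\,\log(1+N\sqrt P)=\Omega\!\left(\frac{q\log^2N}{\log(1/p)+\log\log(NT)}\right).$$

**Retransmission matches this bound up to the $\log\log$ term under Rayleigh fading, provided that $1/N\le p\le1/2$, $P$ exceeds a fixed power of $N$, and an upload fills at least one block. In that setting, for fixed $p$, latency within a constant factor of one upload requires the upload to span $\exp(N^{\Omega(1)})$ blocks, and $4^N$ blocks suffice. The main tool is a strong data processing inequality that remains valid when the message is chosen after the dropouts are seen.**

***Index Terms*—Federated learning, over-the-air computation, device dropouts, causal channel knowledge, feedback, converse bounds.**

## I. Introduction

Air time and transmit energy limit the size of the models that can be trained at the network edge. *Over-the-air federated learning (OTA-FL)* saves both by letting the channel add the devices' signals [2], [3]. Liang et al. [1] combine it with online sensing and minimize a weighted sum of energy and latency. Their controller is a deep Q-network that sees the current gain of every device. An upload costs $q$ symbols regardless of the number of devices, and their experiments indicate robustness to random dropouts.

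Behind this design lies the question of what the best possible online controller can achieve. Dropouts make the question difficult. They arise from blockage, and also from sensing: a device that time-shares its radio, as in [1], leaves the uplink whenever an unplanned sensing event occurs. When devices have different data distributions, an absent device cannot be replaced by another.

Resending the missing contributions takes about $\log N$ passes. One might expect coding across blocks to remove this factor, as it does on erasure channels. A scheduler could also choose what to send according to which devices are present. We show that neither makes the overhead constant, even together with feedback, unless the upload is extremely long.

### A. Related Work

Most analyses of OTA-FL give guarantees for particular schemes. Examples include truncated channel inversion [3], [4] and joint sensing, communication and computation designs [1], [5]. In the multi-slot scheme of [6], each device waits for its first good block. For function computation under fading, [7] approximates the capacity within a gap logarithmic in the number of devices. The closest positive result is [8], where opportunistic scheduling keeps the computation rate bounded away from zero as the network grows. That rate is a long-term average, which leaves open the delay needed to attain it.

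On the converse side, [9] and [10] bound over-the-air estimation and optimization through the information that the channel can carry. The authors of [11] improve on the cut-set bound for a two-user erasure channel without feedback, while their upper bound with state feedback is the cut-set bound. We know of no published converse that detects a dropout penalty growing with $N$ when both feedback and all current channel states are available. A related loss from unpredictable actuators appears in control capacity [12].

Our proof uses strong data processing inequalities [13] and the bottleneck functional of [14]. Conditioning until no harmful dependence remains is in the spirit of wringing [15]. Halving a deficiency with independent samples is familiar from matroid and polymatroid sampling [16], [17]. Integrating over an erasure probability recalls the area theorem [18].

### B. Motivation and Contribution

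A converse for training must allow feedback, since the server broadcasts the model. A converse for controllers such as that of [1] must also allow current channel knowledge. With that knowledge the long-term rate does not vanish [8], so the obstruction can only appear at finite length. Our contributions are as follows.

- **A converse for online protocols:** For independent device data and independent dropouts, Theorem 1 bounds the cost of conveying any target of finite information. It holds for every block size and every code.
- **A latency–energy limit for learning:** Theorem 2 applies this bound to Gaussian mean learning. At normalized error $N^{-\gamma}$, it improves on the sum-capacity bound by a factor of order $\log N/(\log(1/p)+\log\log(NT))$.
- **Nearly matching protocols:** Under Rayleigh fading and sufficiently large polynomial or higher power, Theorems 3 and 4 determine the optimal latency up to a doubly logarithmic factor. For rare dropouts the gap is a constant. They also show that $O(\log N)$ blocks of advance notice of dropouts remove the multiplicative penalty.

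Section II gives the model, and Section III proves the converse. Section IV treats latency minimization. Section V discusses the scope of the results, and Section VI concludes.

Logarithms are natural unless marked otherwise, and $\log^+x=\max\{\log x,0\}$. Differential entropy is written $\mathsf H(\cdot)$. We write $\mathcal N=\{1,\dots,N\}$, $U_B=(U_n)_{n\in B}$ and $\mathbf y_{<t}=(\mathbf y_1,\dots,\mathbf y_{t-1})$. A symbol without its index denotes the whole collection. An *$\alpha$-random set* contains each device independently with probability $\alpha$. All random variables take values in standard Borel spaces.

## II. Architecture and System Model

### A. Online OTA-FL Protocols

A server and $N$ devices communicate for $T$ fading blocks of $L$ real channel uses each. The latency is $\ell=TL$. Device $n$ holds a private variable $U_n$, and all parties share randomness $\omega$. Block $t$ has three steps.

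1. **Channel observation:** The gains $\mathbf h_t=(h_{1,t},\dots,h_{N,t})$ are revealed to everyone.
2. **Transmission:** Device $n$ sends $\mathbf x_{n,t}\in\mathbb R^L$, an arbitrary measurable function of $(U_n,\omega,\mathbf h_{\le t},\mathbf y_{<t})$.
3. **Broadcast:** The received signal $\mathbf y_t$ is revealed to everyone.

The server finally outputs a function $\hat{\mathbf w}$ of $(\omega,\mathbf h,\mathbf y)$. We call this an *online protocol*. Every device can compute any message that the server might send, so model broadcasts and scheduling commands are free. The controller of [1] is a special case, and its single gain per round corresponds to $L=q$.

### B. Sensing Model

Device $n$ senses independent Gaussian samples $\boldsymbol\xi\in\mathbb R^q$ with mean $\boldsymbol\mu_n$ and identity covariance. The means are independent standard Gaussian vectors, so the devices have different distributions. The sample loss is $\frac12\|\mathbf w-\boldsymbol\xi\|^2$, and the global population loss is minimized at $\mathbf w^*=\frac1N\sum_n\boldsymbol\mu_n$. A protocol has *accuracy* $\delta$ if

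$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\le\delta q/N.\tag{1}$$

The output $\mathbf 0$ has $\delta=1$. A server holding $S$ samples from every device attains at best $\delta=1/(S+1)$. Thus $\delta=N^{-\gamma}$ means making full use of about $N^\gamma$ samples per device.

In the converse, $U_n$ contains $\boldsymbol\mu_n$, the entire sample stream and any private randomness. This covers every sensing schedule. Since $-\boldsymbol\mu_n$ is the local gradient at the origin, the results also apply to aggregating standard normal gradients, as modeled in [1].

### C. Communication Model

After phase compensation, the server receives

$$\mathbf y_t=\sum_{n=1}^Nh_{n,t}\mathbf x_{n,t}+\mathbf z_t,\tag{2}$$

where the noise entries are independent standard Gaussians. Device $n$ *drops out* of block $t$ if $h_{n,t}=0$. The transmit energy and the average power are

$$E=\sum_{n,t}\mathbb E\|\mathbf x_{n,t}\|^2,\qquad P=E/(N\ell).$$

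The converse imposes no peak power constraint.

### D. Computation Model

Computation and storage are free and unlimited. Charging for them, or for sensing, can only increase the costs bounded below.

## III. Converse Analysis and Performance Limit

### A. Converse Analysis

*Assumption 1 (Independence):* The variables $U_1,\dots,U_N,\omega,\mathbf h,\mathbf z$ are mutually independent.

*Assumption 2 (Dropouts):* The gains are i.i.d. over devices and blocks, with $\Pr(h_{n,t}=0)=p\in(0,1)$ and $\mathbb Eh_{n,t}^2\le1$.

We first bound the information that the channel can carry. For $A\subseteq\mathcal N$, let $\mathbf y_t^A=\sum_{n\in A}h_{n,t}\mathbf x_{n,t}+\mathbf z_t$. Then

$$\sum_{t=1}^T\big[\mathsf H(\mathbf y_t^A\mid\mathbf h_t)-\mathsf H(\mathbf z_t)\big]\le\mathcal C:=\ell\log(1+N\sqrt P).\tag{3}$$

To see this, put $a_t=\|\mathbf h_t\|^2$ and $a_t'=L^{-1}\mathbb E[\sum_n\|\mathbf x_{n,t}\|^2\mid\mathbf h_t]$. By Cauchy–Schwarz and the Gaussian maximum entropy bound, term $t$ is at most

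$$\tfrac L2\,\mathbb E\log(1+a_ta_t')\le L\,\mathbb E\log\big(1+\sqrt{a_ta_t'}\big).$$

Since $T^{-1}\sum_t\mathbb E\sqrt{a_ta_t'}\le\sqrt{N\cdot NP}$, Jensen's inequality gives (3).

A *target* is a variable $V$ generated from $U$ with fresh randomness and satisfying $I(U;V)<\infty$. We study the protocol when the data outside a set $B$ are revealed:

$$\begin{aligned}
f(B)&=I(V;\mathbf y\mid U_{B^c},\omega,\mathbf h),\\
g(B)&=I(U_B;\mathbf y\mid U_{B^c},\omega,\mathbf h),\\
\Gamma(B)&=I(U_B;V,\mathbf y\mid U_{B^c},\omega,\mathbf h).
\end{aligned}$$

All three vanish at $B=\emptyset$. By the chain rule, $g$ and $\Gamma$ are nondecreasing. Since $V$ and $\mathbf y$ are conditionally independent given $(U,\omega,\mathbf h)$, (3) gives

$$g(\mathcal N)\le\mathcal C,\qquad\Gamma(\mathcal N)\le I(U;V)+\mathcal C.\tag{4}$$

A bar denotes the mean over an $\alpha$-random set, as in $\bar f(\alpha)$.

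The idea is that a useful transcript must be informative about $V$ at about $\log N$ different scales $\alpha$. Absent devices mask what the others say about $V$, which prevents the same channel resources from serving many scales. However, the scheduler sees who is absent and can look for a message that escapes the mask. The first lemma limits such messages.

Let $W$ and $\Sigma$ be random variables. Let $(O_R)_{R\subseteq\mathcal N}$ be observations such that $I(W;O_R\mid\Sigma)<\infty$, and such that $O_{R'}$ is a function of $O_R$ whenever $R\subseteq R'$. A *probe* of $(W,\Sigma)$ is a variable $X$ generated from $(W,\Sigma)$ with fresh randomness and satisfying $I(X;W\mid\Sigma)<\infty$. Define

$$\phi(R,s)=\sup_{\text{probes }X}\big\{I(X;O_R\mid\Sigma)-s\,I(X;W\mid\Sigma)\big\}.$$

*Lemma 1:* Let $R_1,\dots,R_u$ be i.i.d. random subsets of $\mathcal N$, independent of the variables above. Let $\epsilon>0$ and $\tau\ge0$. Suppose that every probe satisfies

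$$\mathbb E_{R_1}I(X;O_{R_1}\mid\Sigma)\le\epsilon\,I(X;W\mid\Sigma)+\tau.\tag{5}$$

Then

$$\mathbb E\,\phi(R_1\cup\dots\cup R_u,\,2u\epsilon)\le2^{1-u}\,\mathbb E_{R_1}I(W;O_{R_1}\mid\Sigma)+2\tau.\tag{6}$$

*Proof:* See Appendix A. □

In (5), the probe is chosen before the random set. In (6), it is chosen afterwards, and the resulting error is exponentially small in $u$. No alphabet size appears. We apply the lemma with

$$u=1+\lceil\log_2T\rceil,\qquad\eta=\sum_{m=1}^N\frac1m,\qquad\nu=\frac p{2u},\qquad\theta=\frac p{18u^2\eta}.$$

*Lemma 2:* Under Assumptions 1 and 2, every online protocol and every target satisfy, for $0<\alpha\le1$,

$$\begin{aligned}
\bar f(\alpha)\le{}&\bar g(\alpha)-\bar g(\theta\alpha)+3u\eta\big[\bar\Gamma((\nu+\theta)\alpha)-\bar\Gamma((\nu-\theta)\alpha)\big]\\
&+\frac{\mathcal C}{\eta}\big[1-(1-\alpha)^N\big].
\end{aligned}\tag{7}$$

*Proof:* See Appendix B. □

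The differences in (7) telescope over scales, which yields the general converse.

*Theorem 1:* Let $f_m$ be the average of $f(B)$ over the sets of size $m$. Under Assumptions 1 and 2, every online protocol and every target satisfy

$$\sum_{m=1}^N\frac{f_m}m\le\kappa\,\mathcal C+I(U;V),\qquad\kappa=2+\log\frac{18u^2\eta}p.\tag{8}$$

Here $\kappa=\log(1/p)+O(\log\log(NT))$ as $N\to\infty$, uniformly in $T$.

*Proof:* Integrate (7) against $d\alpha/\alpha$ on $(0,1]$. The left side gives $\sum_mf_m/m$, because

$$\int_0^1\binom Nm\alpha^{m-1}(1-\alpha)^{N-m}\,d\alpha=\frac1m.$$

If $\psi$ is a nondecreasing set function with $\psi(\emptyset)=0$, and $0<a\le b\le1$, then

$$\int_0^1\big[\bar\psi(b\alpha)-\bar\psi(a\alpha)\big]\frac{d\alpha}\alpha=\int_a^b\bar\psi(\alpha)\frac{d\alpha}\alpha\le\psi(\mathcal N)\log\frac ba.$$

The $\bar g$ terms therefore contribute at most $\mathcal C\log(1/\theta)$.

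Next, $\theta/\nu=1/(9u\eta)$, and $\log\frac{1+x}{1-x}\le3x$ for $0\le x\le1/2$. Hence the $\bar\Gamma$ terms contribute at most $\Gamma(\mathcal N)$. The last term integrates to $\mathcal C$. Now apply (4). □

*Remark 1:* The proof uses the channel only through its additivity and (3). It also applies to noiseless on–off addition in a finite abelian group $\mathbb G$, with $\mathcal C=\ell\log|\mathbb G|$. Consider computing the sum of independent uniform vectors in $\mathbb G^q$ with error probability $P_e$. Fano's inequality and (8) give $\kappa\ell\ge\eta((1-P_e)q-1)-q$.

### B. Performance Limit for Learning

*Theorem 2:* Let $\delta<1/4$ and $\lambda=\log\frac1{4\delta}$. Under Assumptions 1 and 2, every online protocol with accuracy $\delta$ for the task of Section II-B satisfies

$$\kappa\,\ell\log\Big(1+\sqrt{NE/\ell}\Big)\ge\frac q4\,\lambda\min\{\lambda,\log N\}-\frac q2\log\Big(1+\frac1\delta\Big).\tag{9}$$

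*Proof:* Take $V=\sum_n\boldsymbol\mu_n+\sqrt{\delta N}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is an independent standard Gaussian vector. Then $I(U;V)=\frac q2\log(1+1/\delta)$.

If $|B|=m$, then given $(U_{B^c},\omega,\mathbf h)$ the target is Gaussian with variance $m+\delta N$ per coordinate. By (1), $\mathbb E\|V-N\hat{\mathbf w}\|^2\le2\delta Nq$. The maximum entropy bound and $f_m\ge0$ give

$$f_m\ge\frac q2\log^+\frac m{2\delta N}.$$

For $x\in[m,m+1]$, we have $x/2\le m\le x$. Therefore

$$\sum_{m=1}^N\frac{f_m}m\ge\frac q2\int_1^N\log^+\!\Big(\frac x{4\delta N}\Big)\frac{dx}x=\frac q2\int_0^{\log N}(\lambda-y)^+dy\ge\frac q4\lambda\min\{\lambda,\log N\}.$$

Theorem 1 and $N\sqrt P=\sqrt{NE/\ell}$ complete the proof. □

### C. Scalability Assessment

Fix $\gamma>0$ and let $\delta=N^{-\gamma}$. The right side of (9) is then $\Theta(q\log^2N)$. For comparison, the usual rate–distortion argument gives only $\mathcal C\ge\frac q2\log(1/\delta)=\Theta(q\log N)$. At any power bounded by a fixed polynomial in $N$, (9) implies

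$$\ell=\Omega\!\left(\frac{q\log N}{\log(1/p)+\log\log(NT)}\right).\tag{10}$$

This bound applies to the whole training process, whatever the number of model broadcasts.

## IV. Problem Formulation and Optimization

### A. Problem Formulation

We trace the tradeoff between latency and energy through the problem

$$\mathcal P1:\quad T^*=\min\{T:\text{an online protocol satisfies (1) with }E\le NTLP\},$$

where $P$ now denotes the power budget. The upper bounds use the following setting.

*Assumption 3:* The exponent $\gamma>0$ is fixed, $\delta=N^{-\gamma}$, and $1/N\le p\le1/2$. Given that it is nonzero, $h_{n,t}^2$ is exponential with mean one. Each device senses $S\ge2/\delta$ samples before transmitting. The budget satisfies $P\ge N^{c_0}$ with $c_0=3\gamma+18$. Finally, $q\ge dL$, where

$$d=\Big\lfloor\frac{\log P}{c_0\log N}\Big\rfloor,\qquad k=\Big\lceil\frac q{dL}\Big\rceil.$$

One channel use can add $d$ quantized coordinates. Thus $k$ is the number of blocks in one upload.

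### B. Transmission Strategies

*Theorem 3:* Under Assumptions 1–3, and for $N$ large enough in terms of $\gamma$, accuracy $\delta$ is attained with peak power at most $P$ in each of the following ways.

- **(a) Retransmission:** An online protocol uses $T=k\lceil\log(8/\delta)/\log(1/p)\rceil$ blocks.
- **(b) Opportunistic matching:** If $k\ge4^N$, an online protocol uses $T=3k$ blocks.
- **(c) Advance notice:** Let $k_0=\lceil2\log(8/\delta)\rceil$. If each device knows its own dropouts $4k_0$ blocks ahead, then $T\le4k+4k_0$ blocks suffice.

*Proof:* See Appendix C. □

These schemes use known ideas. Part (a) follows the waiting rule of [6], and part (b) is a finite-length form of the scheduling idea in [8]. Part (c) is syndrome coding, as used for memories with known defects [19]. It is not an online protocol, so the converse does not apply to it.

### C. Optimal Latency

*Theorem 4:* Under Assumptions 1–3, there are constants $c,C,N_0>0$, depending only on $\gamma$, such that for $N\ge N_0$,

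$$\frac{c\,k\log N}{\log(1/p)+\log\log(Nk)}\le T^*\le\frac{C\,k\log N}{\log(1/p)}.\tag{11}$$

In particular:

1. If $p\le1/\log(Nk)$, then $T^*L\log P=\Theta\big(q\log^2N/\log(1/p)\big)$.
2. For fixed $p$ and $r$ and large $N$, the inequality $T^*\le rk$ forces $k\ge\exp(N^{c/(2r)})$. Conversely, $k\ge4^N$ gives $T^*\le3k$.

*Proof:* Theorem 3(a) gives the upper bound, since $\log N\ge\log(1/p)$ absorbs the ceiling.

For an optimal protocol, we therefore have $u=O(\log(Nk))$, and so $\kappa=O(\log(1/p)+\log\log(Nk))$. Also, $\log(1+N\sqrt P)=O(d\log N)$ and $k\le2q/(dL)$. Substituting these into (9) gives the lower bound.

The first consequence follows from $kL\log P=\Theta(q\log N)$. For the second, (11) and $T^*\le rk$ imply $\log(Nk)\ge pN^{c/r}$. Its converse part is Theorem 3(b). □

*Remark 2:* Retransmission does not need power as high as $N^{c_0}$. Treat $h_{n,t}^2<1$ as a dropout, and use $J=O(\log N)$ passes so that each contribution is missed with probability at most $\delta/8$. Each device sends every coordinate of its posterior mean once, uncoded and scaled by $a/h_{n,t}$, where $a^2=4J/(N\delta)$. The server adds the passes and divides by $aN$. Missing devices, sampling and noise contribute at most $\delta/8$, $\delta/2$ and $\delta/4$ to the normalized error. Hence $\ell=O((q+L)\log N)$ is attained at average power $O(\log N/(N\delta))$.

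## V. Practical Considerations

Theorems 3 and 4 separate two kinds of knowledge. Current channel knowledge and feedback improve on retransmission by at most a factor of order $\log\log(Nk)$. In contrast, short advance notice of a device's own absences gives a constant overhead once $k=\Omega(\log N)$. When sensing causes the absences, this favors announcing sensing times in advance.

The results have the following limits.

- For fixed $p$, a factor $\log\log(Nk)$ remains in (11). The upload length needed for constant overhead is located only between $\exp(N^{\Omega(1)})$ and $4^N$.
- The converse assumes independent dropouts with exactly zero gain, a fixed deadline, and feedback between blocks. It makes no claim about Rayleigh fading alone or about feedback within a block.
- The learning bound concerns devices with different distributions. It is nearly tight for polynomially small error, and it need not be informative at constant error.
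- The constants are not optimized. The results are scaling laws and give no useful numerical bound for a ten-device network such as that simulated in [1].

## VI. Conclusion

We proved a converse for over-the-air protocols with independent dropouts, arbitrary coding, current global channel knowledge and block feedback. For Gaussian mean learning at polynomially small error, it determines the latency–energy tradeoff up to a doubly logarithmic factor under Assumption 3. For a fixed dropout probability, online scheduling can achieve constant overhead only on uploads of $\exp(N^{\Omega(1)})$ blocks. Closing the remaining gap in (11) is open.

## Appendix A: Proof of Lemma 1

We repeatedly use the following consequence of the chain rule. If $G$ and $Y$ are conditionally independent given $(W,\Sigma)$, then

$$I(W;Y\mid\Sigma,G)\le I(W,G;Y\mid\Sigma)=I(W;Y\mid\Sigma).\tag{12}$$

In the rest of this appendix, conditioning on $\Sigma$ is omitted. Put

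$$K_j=R_1\cup\dots\cup R_j,\qquad s_j=2(j-1)\epsilon,\qquad\phi_j=\phi(K_j,s_j).$$

Data processing gives $\phi_1\le I(W;O_{R_1})$.

Fix $K_j$ and $\tau'>0$. Choose a probe $\Lambda$ whose objective in $\phi(K_j,s_{j+1})$ is nonnegative and within $\tau'$ of the supremum. This is possible because a constant probe has objective zero. Then

$$0\le I(\Lambda;O_{K_j})-s_{j+1}I(\Lambda;W)\le\phi_j-2\epsilon I(\Lambda;W),$$

so

$$\epsilon\,I(\Lambda;W)\le\phi_j/2.\tag{13}$$

Now fix $R_{j+1}$, and let $X$ be any probe. Generate it conditionally independently of $\Lambda$ given $(W,\Sigma)$. The pair $(\Lambda,X)$ is a probe. The near-optimality of $\Lambda$ and (12) give

$$I(X;O_{K_j}\mid\Lambda)\le s_{j+1}I(X;W\mid\Lambda)+\tau'\le s_{j+1}I(X;W)+\tau'.$$

The observation $O_{K_{j+1}}$ is a function of $O_{K_j}$, and also a function of $O_{R_{j+1}}$. Hence

$$\begin{aligned}
I(X;O_{K_{j+1}})&\le I(\Lambda;O_{K_{j+1}})+I(X;O_{K_{j+1}}\mid\Lambda)\\
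&\le I(\Lambda;O_{R_{j+1}})+s_{j+1}I(X;W)+\tau'.
\end{aligned}$$

Taking the supremum over $X$ gives $\phi_{j+1}\le I(\Lambda;O_{R_{j+1}})+\tau'$.

The probe $\Lambda$ was chosen without knowing $R_{j+1}$. Thus (5) and (13) imply

$$\mathbb E[\phi_{j+1}\mid K_j]\le\phi_j/2+\tau+\tau'.$$

Let $\tau'\to0$ and iterate to obtain $\mathbb E\phi_u\le2^{1-u}\mathbb E\phi_1+2\tau$. Since $\phi(R,s)$ is nonincreasing in $s$ and $s_u\le2u\epsilon$, (6) follows. □

## Appendix B: Proof of Lemma 2

Put $\epsilon=1/(2u\eta)$ and fix $\tau>0$. Fix also a set $A\subseteq\mathcal N$, over which we average in the last step. Define

$$W=U_A,\qquad O_R=(V,U_{(A\cup R)^c}).$$

These observations have the nesting property required by Lemma 1. By the chain rule,

$$\mathcal L(R):=I(W;V,\mathbf y\mid U_{(A\cup R)^c},\omega,\mathbf h)=\Gamma(A\cup R)-\Gamma(R\setminus A).\tag{14}$$

Let $R_1$ be a $\nu\alpha$-random set, and write $\mathcal L=\mathbb E\,\mathcal L(R_1)$.

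Because the protocol is online, the gains after block $t$ are independent of everything up to that block. We add them to, or remove them from, the conditioning without further comment.

### 1) Accounting for auxiliary variables

We construct variables $G_1,\dots,G_T$ that exist only in the analysis and do not affect the protocol. Set

$$\Sigma_t=(\omega,\mathbf h_{<t},\mathbf y_{<t},G_{<t}),\qquad\Sigma_t^+=(\Sigma_t,G_t),$$

where $G_t$ is a probe of $(W,\Sigma_t)$. For any such sequence, any fixed $R$ and any $t$, we claim that

$$I(W;O_R\mid\Sigma_t^+)+\sum_{s\le t}I(G_s;O_R\mid\Sigma_s)\le\mathcal L(R).\tag{15}$$

Since $G_t$ is a probe,

$$I(W;O_R\mid\Sigma_t)=I(G_t;O_R\mid\Sigma_t)+I(W;O_R\mid\Sigma_t^+).$$

Since $\mathbf h_t$ is independent of $(W,O_R,\Sigma_t^+)$,

$$I(W;O_R\mid\Sigma_{t+1})\le I(W;O_R\mid\Sigma_t^+)+I(W;\mathbf y_t\mid O_R,\Sigma_t^+,\mathbf h_t).$$

The variables $G_{\le t}$ are generated from $(W,\omega,\mathbf h_{<t},\mathbf y_{<t})$ with fresh randomness. By (12), the last term is therefore at most

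$$e_t=I(W;\mathbf y_t\mid O_R,\omega,\mathbf h_{\le t},\mathbf y_{<t}).$$

Independence of the devices gives $I(W;O_R\mid\Sigma_1)+\sum_te_t=\mathcal L(R)$. Telescoping proves (15). Taking $G_t$ constant also shows that $I(W;O_R\mid\Sigma_t)$ is finite.

### 2) Choice of the auxiliary variables

Choose $G_t$ recursively so that the objective

$$\mathbb E_{R_1}I(G;O_{R_1}\mid\Sigma_t)-\epsilon\,I(G;W\mid\Sigma_t)$$

is nonnegative and within $\tau$ of its supremum over probes. Nonnegativity and (15) give

$$\sum_tI(G_t;W\mid\Sigma_t)\le\mathcal L/\epsilon.\tag{16}$$

If $X$ is a probe of $(W,\Sigma_t^+)$, then $(G_t,X)$ is a probe of $(W,\Sigma_t)$. By near-optimality and the chain rule, (5) holds with $\Sigma=\Sigma_t^+$.

Let $K$ be the union of $u$ independent $\nu\alpha$-random sets. Let $\phi^{(t)}$ denote the functional $\phi$ with side information $\Sigma_t^+$. Lemma 1, (15) and $2^{1-u}\le1/T$ give

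$$\mathbb E\,\phi^{(t)}(K,2u\epsilon)\le\mathcal L/T+2\tau.\tag{17}$$

### 3) Information sent by the set $A$

Define $c_t=I(W;\mathbf y_t^A\mid\Sigma_t^+,\mathbf h_t)$. Given $(W,\Sigma_t^+,\mathbf h_t)$, only the noise in $\mathbf y_t^A$ is unknown. Thus (3) gives

$$\sum_tc_t\le\mathcal C\cdot\mathbf 1\{A\ne\emptyset\}.\tag{18}$$

Adding $G$ to the transcript and applying the chain rule,

$$g(A)\le\sum_t\Big[I(W;G_t\mid\Sigma_t,U_{A^c})+I(W;\mathbf y_t\mid\Sigma_t^+,\mathbf h_t,U_{A^c})\Big].$$

In the second term, $\mathbf y_t-\mathbf y_t^A$ is a function of the conditioning, so $\mathbf y_t$ can be replaced by $\mathbf y_t^A$. We can then remove $U_{A^c}$ from both terms by (12). With (16), this yields

$$g(A)\le\mathcal L/\epsilon+\sum_tc_t.\tag{19}$$

### 4) Masking by absent devices

Define

$$b_t(B)=I(U_B;\mathbf y_t\mid V,U_{B^c},\omega,\mathbf h_{\le t},\mathbf y_{<t}).$$

The chain rule shows that $b_t$ is nondecreasing in $B$, also for each fixed value of the gains. Since $V$ and $\mathbf y$ are conditionally independent given $(U,\omega,\mathbf h)$,

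$$\sum_tb_t(B)=g(B)-f(B).\tag{20}$$

Fix $t$, and let $D_t=\{n:h_{n,t}=0\}$. Let $R$ be an $(\alpha/2)$-random set independent of everything else. Then $R\cap D_t$ is a random set of density $p\alpha/2=u\nu\alpha$. The set $K$ has density $1-(1-\nu\alpha)^u\le u\nu\alpha$. We can therefore generate $K$ by independently thinning $R\cap D_t$, so that

$$K\subseteq R\cap D_t.$$

The triple $(K,R,\mathbf h_t)$ is independent of $(U,V,\Sigma_t^+,\mathbf z_t)$. This is the essential use of the online assumption.

Conditional on $K$, the variable $X=(\mathbf h_t,\mathbf y_t^A)$ is a probe of $(W,\Sigma_t^+)$. Therefore

$$\begin{aligned}
I(X;W\mid\Sigma_t^+)&=I(X;O_K\mid\Sigma_t^+)+I(X;W\mid O_K,\Sigma_t^+)\\
&\le2u\epsilon\,I(X;W\mid\Sigma_t^+)+\phi^{(t)}(K,2u\epsilon)+I(X;W\mid O_K,\Sigma_t^+).
\end{aligned}$$

The average of the left side over $K$ is $c_t$. By the independence of $\mathbf h_t$ and by (12), the last term is at most

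$$I(W;\mathbf y_t^A\mid O_K,\omega,\mathbf h_{\le t},\mathbf y_{<t}).$$

Every device in $K$ is absent, and $O_K$ contains the data of all devices outside $A\cup K$. Thus $\mathbf y_t-\mathbf y_t^A$ is again a function of the conditioning, and we may replace $\mathbf y_t^A$ by $\mathbf y_t$.

For each fixed $(K,R,\mathbf h_t)$, the resulting information is at most $b_t(A\cup K)\le b_t(A\cup R)$, both evaluated at that value of $\mathbf h_t$. Since $R$ is independent of the gains, averaging and (17) give

$$c_t\le2u\epsilon\,c_t+\mathcal L/T+2\tau+\mathbb E_R\,b_t(A\cup R).\tag{21}$$

### 5) Averaging over $A$

We have $2u\epsilon=1/\eta$ and $1/\epsilon+1\le3u\eta$. Combine (18), (19) and (21). The resulting inequality does not involve the auxiliary variables, so we may let $\tau\to0$:

$$g(A)\le3u\eta\,\mathcal L+\frac{\mathcal C}\eta\mathbf 1\{A\ne\emptyset\}+\sum_t\mathbb E_R\,b_t(A\cup R).$$

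Now let $A$ be an independent $\theta\alpha$-random set. The left side has mean $\bar g(\theta\alpha)$. The three terms on the right are bounded as follows.

- The set $A\cup R_1$ has density at most $(\nu+\theta)\alpha$, and $R_1\setminus A$ has density at least $(\nu-\theta)\alpha$. By (14), $\mathbb E\mathcal L\le\bar\Gamma((\nu+\theta)\alpha)-\bar\Gamma((\nu-\theta)\alpha)$.
- We have $\Pr(A\ne\emptyset)\le1-(1-\alpha)^N$.
- The set $A\cup R$ has density at most $\alpha$. By monotonicity and (20), the last sum has mean at most $\bar g(\alpha)-\bar f(\alpha)$.

Rearranging gives (7). □

## Appendix C: Proof of Theorem 3

### 1) Quantization

Consider one coordinate. The posterior mean of device $n$ has mean squared error $1/(S+1)\le\delta/2$. Clip it to $[-N,N]$ and round it to the nearest multiple $\delta m_n$ of $\delta$. Then $|m_n|\le N/\delta+1$. By symmetry and the Gaussian tail bound, $\delta m_n-\mu_n$ has mean zero and second moment at most $\delta/2+o(\delta)$.

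For large $N$, Bertrand's postulate gives a prime $Q$ with

$$2N(N/\delta+1)<Q\le N^{\gamma+3}.$$

Every partial sum of the $m_n$ is determined by its residue modulo $Q$.

### 2) Modulation

We use positional packing, as in [10]. To send $v_1,\dots,v_d\in\{0,\dots,Q-1\}$ in one channel use, a present device transmits

$$\frac N{h_{n,t}}\sum_{j=1}^dv_j(NQ)^{j-1}.$$

It stays silent if $h_{n,t}^2<N^{-\gamma-8}$. The power is at most $N^{\gamma+10}(NQ)^{2d}\le N^{c_0d}\le P$.

The server divides by $N$, rounds, and reads the digits in base $NQ$. No carries occur. It thus obtains $d$ sums over $\mathbb F_Q$ unless there is a *fault*: either some nonzero gain is below the threshold, or the noise has magnitude at least $N/2$. Given the dropouts, a fault has probability at most $N^{-\gamma-7}+e^{-N^2/8}$.

### 3) Scheduling

Split the model into $k$ segments of at most $dL$ coordinates. Each schedule below depends only on the dropouts and on $\omega$. For every segment, it delivers a sum that omits any given device with probability at most $\delta/8$.

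**(a)** Give each segment $J=\lceil\log(8/\delta)/\log(1/p)\rceil$ blocks. Each device sends in the first of them in which it is present, and the server adds the results. The omission probability is $p^J\le\delta/8$.

**(b)** Thin the present devices so that each device is selected independently with probability $1/2$ in every block. In block $j\le k$, the selected devices send segment $j$. This leaves a uniformly random set of pending devices for that segment.

In each of the next $2k$ blocks, check whether the selected set equals the pending set of an unfinished segment. If so, complete that segment.

Put $M=k2^{-N}\ge2^N$. By Chernoff's bounds, a given set is pending for more than $3M/2$ segments with probability at most $e^{-M/12}$. It is selected fewer than $3M/2$ times in the second phase with probability at most $e^{-M/16}$. All segments are therefore completed, except with probability at most $2^{N+1}e^{-2^N/16}\le\delta/8$.

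**(c)** Group the segments $k_0$ at a time, padding with zeros, and give each group $4k_0$ blocks. Let $\mathbf M$ be a $k_0\times4k_0$ Vandermonde matrix over $\mathbb F_Q$ with distinct nodes. Any $k_0$ of its columns are independent.

A device that will be present in at least $k_0$ of these blocks chooses symbols $\mathbf v_n$, supported on those blocks, such that $\mathbf M\mathbf v_n$ equals its group of segments. Otherwise it stays silent. The server applies $\mathbf M$ to the received sums. By Hoeffding's inequality, the omission probability is at most $e^{-k_0/2}\le\delta/8$. The number of blocks is $4k_0\lceil k/k_0\rceil\le4k+4k_0$.

### 4) Accuracy

For each coordinate, the server takes the residue of least magnitude and multiplies it by $\delta/N$. Consider first the fault-free output. Given the schedule, the devices' error terms are independent and centered. Its mean squared error per coordinate is therefore at most

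$$\frac1N\Big(\frac\delta8+\frac\delta2+o(\delta)\Big).$$

For large $N$, each coordinate depends on at most $N$ channel uses. It is thus affected by a fault with probability at most $2N^{-\gamma-6}$, independently of the data. The output has magnitude at most $Q\delta/N\le N^2$, so faults add $O(N^{-\gamma-2})=o(\delta/N)$. Hence (1) holds for large $N$. □

## References

[1] Y. Liang, Q. Chen, G. Zhu, H. Jiang, Y. C. Eldar, and S. Cui, "Communication-and-energy efficient over-the-air federated learning," *IEEE Trans. Wireless Commun.*, doi: 10.1109/TWC.2024.3501297.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[4] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832.

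[5] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Learning OTA: A unified framework for edge sensing, computation, and communication," arXiv:2610.04718.

[6] S. Tang, P. Popovski, C. Zhang, and S. Obana, "Multi-slot over-the-air computation in fading channels," arXiv:2010.13559.

[7] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," arXiv:1310.7112.

[8] S.-W. Jeon and B. C. Jung, "Opportunistic function computation for wireless sensor networks," *IEEE Trans. Wireless Commun.*, vol. 15, no. 6, 2016.

[9] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014.

[10] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[11] A. Khisti, B. Hern, and K. Narayanan, "On modulo-sum computation over an erasure multiple access channel," arXiv:1206.3138.

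[12] G. Ranade and A. Sahai, "Control capacity," arXiv:1701.04187.

[13] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, 1976.

[14] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[15] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[16] D. R. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Program.*, vol. 82, 1998.

[17] G. Călinescu, C. Chekuri, and J. Vondrák, "Disjoint bases in a polymatroid," *Random Struct. Algorithms*, vol. 35, no. 4, 2009.

[18] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

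[19] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, no. 2, 1974.
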